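# A Short Proof of Certainty Equivalence for Demand Charge Reduction Using Storage

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the weak certainty equivalence theorem of Yu, Qin and Rajagopal: some storage schedule that minimizes the forecast peak also minimizes the expected energy and demand charges among all adaptive policies. The assumptions are theirs. The storage is lossless and has no power limit, the energy price is flat, each action precedes that period's demand, and the forecast errors are i.i.d. with zero mean and a density. We compare the least-squares schedule directly with an arbitrary policy, using one summation by parts and a swap of two adjacent errors. No dynamic programming or majorization theory is needed. We also show that the uniqueness assertion accompanying the original theorem holds for all instances if and only if the error distribution has unbounded support.**

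## I. Introduction

A demand charge bills a customer for the largest load in a billing period. Storage can lower this charge, but the cost is not additive over time, and one would expect a good controller to react to the peak observed so far. The problem has accordingly been studied by dynamic programming [2], [3], [4].

Yu, Qin and Rajagopal [1] found that reacting brings no benefit for ideal storage under i.i.d. forecast errors, when each action is chosen before that period's demand is seen. Their main result [1, Theorem 3] is that some solution of the deterministic peak minimization problem is optimal for the stochastic control problem. Their proof has five stages:

1. a reduction of the terminal constraint;
2. strict convexity of a family of rolling horizon programs;
3. a KKT construction showing that the solutions of these programs ignore the running peak;
4. a backward induction;
5. a two-period improvement argument leading to the deterministic problem.

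We know of no other published proof.

For fixed schedules, there is a classical theory. Veinott [5] showed that the solution of a quadratic smoothing problem, the taut string, simultaneously minimizes all Schur-convex objectives; see [6] for extensions and for the application to storage. This covers both the forecast peak and the expected peak of a fixed schedule. To obtain the theorem of [1] along this route, one must prove the majorization theorem and then add an argument, such as backward induction, to handle adaptive policies.

This paper makes two contributions, both in the model of [1]. (i) We replace all five stages by one inequality, Lemma 2, whose only preparation is a first-order condition for a sum of squares. This inequality yields optimality among adaptive policies and the link to the deterministic problem. (ii) We examine the uniqueness of the stochastic programming solution, which the wording of [1, Theorem 3] presupposes. We prove it for errors with unbounded support and give a counterexample for every error distribution with bounded support. Our proof of certainty equivalence does not use uniqueness.

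The ingredients have precedents. The least-squares schedule is the taut string of [5]. The summation by parts is the usual sufficiency argument for storage problems, as in Cruise *et al.* [7, Theorem 1], who also obtain a certainty equivalence result for separable costs with a martingale structure. The fact that a larger mean gives a larger chance of being the maximum is the rank order property of random utility models [8], and it also appears in the proof of [1, Lemma 3]. The step added here is to notice that swapping the errors of periods $t$ and $t+1$ cannot change the storage level between these periods, *whatever the policy*. The deterministic sufficiency argument therefore applies to adaptive policies directly.

### A. Organization

Section II states the model. Sections III-A to III-C contain the complete proof, and Section III-D treats uniqueness. Section IV records the resulting algorithm, and Section V concludes.

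### B. Notation

Periods are indexed by $\mathcal T=\{1,\dots,T\}$, and vectors are bold. Events are identified with Borel sets of error vectors $\boldsymbol\epsilon\in\mathbb R^T$, and $\mathbb 1_A$ is the indicator of $A$. An event is *symmetric* if it is invariant under all permutations of the coordinates.

## II. Problem Formulation

The net demand is $d_t=\widehat d_t+\epsilon_t$, where the forecast $\widehat{\mathbf d}$ is known. The errors are i.i.d., and their distribution $F$ has zero mean and a density.

The storage starts at a given level $b_1\in[\underline b,\overline b]$ and evolves as $b_{t+1}=b_t+u_t$. A schedule $\mathbf u\in\mathbb R^T$ is feasible if

$$
\underline b\le b_t\le\overline b\quad(t\in\mathcal T),\qquad \underline b_{T+1}\le b_{T+1}\le\overline b_{T+1},
$$

where $\underline b\le\underline b_{T+1}\le\overline b_{T+1}\le\overline b$. Write $\mathcal U$ for the set of feasible schedules and $\mathcal U^{\mathrm R}$ for those with $b_{T+1}=\underline b_{T+1}$. Both sets are nonempty, compact and convex.

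Given prices $p,q>0$, the peak and the bill are

$$
M(\mathbf u)=\max\Big(z_1,\ \max_{t\in\mathcal T}(d_t+u_t)\Big),\qquad
C(\mathbf u)=p\sum_{t\in\mathcal T}(d_t+u_t)+qM(\mathbf u).
$$

Here $z_1$ is a peak already incurred. As in [1], we take $z_1=-\infty$, except in Section III-B, where any $z_1\in[-\infty,\infty)$ is allowed.

A *policy* is a random schedule $\mathbf u\in\mathcal U$ in which each $u_t$ is a measurable function of $\epsilon_1,\dots,\epsilon_{t-1}$. This includes the Markov policies $u_t=\pi_t(b_t,z_t)$ of [1], where $z_t$ is the peak before period $t$. Every fixed feasible schedule is realized by a Markov policy, namely the one that moves the storage to the next scheduled level. So a fixed schedule that is optimal in our class is also optimal in the class of [1].

The stochastic control problem, the stochastic program and the deterministic counterpart are

$$
\min_{\text{policies }\mathbf u}\ \mathbb E\,C(\mathbf u),\tag{SC}
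$$

$$
\min_{\mathbf u\in\mathcal U^{\mathrm R}}\ \mathbb E\,M(\mathbf u),\tag{SP}
$$

$$
\min_{\mathbf u\in\mathcal U^{\mathrm R}}\ Z_{\mathrm D}(\mathbf u),\qquad Z_{\mathrm D}(\mathbf u):=\max_{t\in\mathcal T}(\widehat d_t+u_t).\tag{D}
$$

The last two range over fixed schedules, and (SP) is called (SP$_1$) in [1]. That paper also reduces (SC) to minimizing the expected peak over policies with values in $\mathcal U^{\mathrm R}$. Our results cover both forms.

## III. The Structure of Optimal Control

### A. The Least-Squares Schedule

Define

$$
\mathbf u^\star:=\operatorname*{argmin}_{\mathbf u\in\mathcal U^{\mathrm R}}\ \sum_{t\in\mathcal T}(\widehat d_t+u_t)^2.\tag{1}
$$

The minimizer exists and is unique, being the point of $\mathcal U^{\mathrm R}$ nearest to $-\widehat{\mathbf d}$. Let $b^\star_t$ be its storage levels and $x_t:=\widehat d_t+u^\star_t$ its forecast loads. For any $\mathbf u\in\mathcal U$, put

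$$
\Delta_t:=b_{t+1}-b^\star_{t+1},
$$

so that $\Delta_0=0$ and $u_t-u_t^\star=\Delta_t-\Delta_{t-1}$. Also $\Delta_T\ge0$, because $\mathbf u^\star$ ends at the lowest allowed level.

**Lemma 1.** *For every $\mathbf u\in\mathcal U$ and $1\le t<T$, we have $\Delta_t(x_t-x_{t+1})\ge0$.*

*Proof.* For $\eta\in[0,1]$, move the single level $b^\star_{t+1}$ to $b^\star_{t+1}+\eta\Delta_t$. The schedule stays in $\mathcal U^{\mathrm R}$, and $(x_t,x_{t+1})$ becomes $(x_t+\eta\Delta_t,\ x_{t+1}-\eta\Delta_t)$. The derivative of the objective in (1) at $\eta=0$ is $2\Delta_t(x_t-x_{t+1})$, which must be nonnegative. □

### B. Optimality of Non-Adaptive Control

The next lemma evaluates a competing policy at the period in which $\mathbf u^\star$ has its peak. The event $A$ is needed only from Section III-C on, and may be taken to be $\mathbb R^T$ on a first reading.

**Lemma 2.** *For every $z_1\in[-\infty,\infty)$, every policy $\mathbf u$ and every symmetric event $A$,*

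$$
\mathbb E\big[(M(\mathbf u)-M(\mathbf u^\star))\,\mathbb 1_A\big]\ge0.
$$

*Proof.* Let $W_t$ be the part of $A$ on which the load $x_t+\epsilon_t$ strictly exceeds $z_1$ and all other loads $x_s+\epsilon_s$. On $W_t$ we have $M(\mathbf u)-M(\mathbf u^\star)\ge u_t-u_t^\star$. Ties have probability zero, so almost everywhere on the rest of $A$ we have $M(\mathbf u^\star)=z_1\le M(\mathbf u)$. Summing by parts, almost surely

$$
\begin{aligned}
(M(\mathbf u)-M(\mathbf u^\star))\,\mathbb 1_A
&\ge\sum_{t=1}^T(\Delta_t-\Delta_{t-1})\,\mathbb 1_{W_t}\\
&=\Delta_T\mathbb 1_{W_T}+\sum_{t=1}^{T-1}\Delta_t\,(\mathbb 1_{W_t}-\mathbb 1_{W_{t+1}}).
\end{aligned}\tag{2}
$$

All terms are bounded, and $\Delta_T\mathbb 1_{W_T}\ge0$.

Fix $t<T$, and let $\sigma$ swap $\epsilon_t$ and $\epsilon_{t+1}$. The swap preserves $A$ and the law of $\boldsymbol\epsilon$. It also preserves $\Delta_t$, since $b_{t+1}$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. Hence

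$$
\mathbb E\big[\Delta_t(\mathbb 1_{W_t}-\mathbb 1_{W_{t+1}})\big]
=\mathbb E\big[\Delta_t(\mathbb 1_{W_t}-\mathbb 1_{\sigma W_{t+1}})\big].\tag{3}
$$

If $x_t\ge x_{t+1}$, then $\sigma W_{t+1}\subseteq W_t$. Indeed, on $W_{t+1}$,

$$
x_t+\epsilon_{t+1}\ \ge\ x_{t+1}+\epsilon_{t+1}\ >\ x_t+\epsilon_t\ \ge\ x_{t+1}+\epsilon_t,
$$

so the swap moves the strict peak to period $t$ without lowering it. Exchanging the roles of the two periods, $x_t\le x_{t+1}$ gives $\sigma W_t\subseteq W_{t+1}$, that is, $W_t\subseteq\sigma W_{t+1}$.

Thus $\mathbb 1_{W_t}-\mathbb 1_{\sigma W_{t+1}}$ is nonnegative, zero or nonpositive according as $x_t-x_{t+1}$ is positive, zero or negative. By Lemma 1, its product with $\Delta_t$ is nonnegative. So (3) is nonnegative, and taking expectations in (2) finishes the proof. □

**Theorem 1** (Optimality of the Least-Squares Schedule)**.** *In the model of Section II, for every $z_1\in[-\infty,\infty)$, the fixed schedule $\mathbf u^\star$ minimizes both the expected peak and the expected bill over all policies.*

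*Proof.* Take $A=\mathbb R^T$ in Lemma 2, and note that

$$
C(\mathbf u)-C(\mathbf u^\star)=p\Delta_T+q\,(M(\mathbf u)-M(\mathbf u^\star))
$$

with $\Delta_T\ge0$. □

Problem (1) does not involve $z_1$. Applying Theorem 1 to periods $t,\dots,T$ therefore gives, at every state $(b_t,z_t)$, an optimal action that does not depend on $z_t$. This recovers [1, Theorem 1].

### C. Optimality of Certainty Equivalence Control

To pass to (D), we apply Lemma 2 on the event that all errors are nearly equal.

**Theorem 2** (Weak Certainty Equivalence)**.** *In the model of Section II, with $z_1=-\infty$, the schedule $\mathbf u^\star$ solves* (SC), (SP) *and* (D). *Moreover, every solution of* (SP) *solves both* (SC) *and* (D).

*Proof.* By Theorem 1, $\mathbf u^\star$ solves (SC) and (SP). Any solution of (SP) has the same expected peak and energy charge as $\mathbf u^\star$, so it solves (SC) too.

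Fix $\mathbf u\in\mathcal U^{\mathrm R}$, and put $G=M(\mathbf u)-M(\mathbf u^\star)$ and $g=Z_{\mathrm D}(\mathbf u)-Z_{\mathrm D}(\mathbf u^\star)$. For $\delta>0$, consider the symmetric event

$$
A_\delta=\{\max_t\epsilon_t-\min_t\epsilon_t\le\delta\}.
$$

It has positive probability, because $F$ gives positive mass to some interval of length $\delta$. For every schedule, $M-Z_{\mathrm D}$ lies between $\min_t\epsilon_t$ and $\max_t\epsilon_t$. Hence $|G-g|\le\delta$ on $A_\delta$.

Lemma 2 gives $\mathbb E[G\mid A_\delta]\ge0$, so $g\ge-\delta$ for every $\delta>0$. Thus $\mathbf u^\star$ solves (D).

If $\mathbf u$ solves (SP), then $\mathbb EG=0$. Applying Lemma 2 to a symmetric event and to its complement gives

$$
\mathbb E[G\,\mathbb 1_A]=0\quad\text{for every symmetric }A.\tag{4}
$$

With $A=A_\delta$, this yields $|g|\le\delta$ for every $\delta>0$. Thus $\mathbf u$ solves (D). □

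This proves [1, Theorem 3], with "every solution" of (SP) in place of "the unique solution". The two special cases [1, Corollary 2 and Theorem 2] follow.

**Corollary 1.** *If* (D) *has exactly one solution, then it solves* (SC) *and is the only solution of* (SP). *This is the case when some $\mathbf u\in\mathcal U^{\mathrm R}$ makes $\widehat d_t+u_t$ constant in $t$.*

*Proof.* The first claim follows from Theorem 2. For the second, the average of the loads $\widehat d_t+u_t$ is the same throughout $\mathcal U^{\mathrm R}$, and their maximum exceeds this average unless they are all equal. □

### D. On the Uniqueness of the Optimal Schedule

Uniqueness for (SP) is asserted in [1, Lemma 2]. The text there mentions mild conditions on $F$, but the conditions actually stated are those of Section II, and these do not suffice. The following result gives the exact condition. It was not used above.

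**Proposition 1.** *Let $F$ be as in Section II. If its support is unbounded, then $\mathbf u^\star$ is the only solution of* (SP). *If its support is bounded, then there is an instance with $T=3$ in which* (SP) *has infinitely many solutions.*

*Proof.* *Unbounded support.* Let $\mathbf u$ solve (SP), put $\mathbf y=\widehat{\mathbf d}+\mathbf u$, and let $K$ bound all $|x_t|$ and $|y_t|$. Choose points $a,c$ in the support of $F$ with $c-a>2K+2$. For $k\in\mathcal T$ and $0<\delta<1$, let $A$ be the event that $k$ errors are within $\delta$ of $c$ and the other $T-k$ are within $\delta$ of $a$. This event is symmetric and has positive probability.

Given $A$, the set $S$ of periods with errors near $c$ is uniform among the $k$-subsets of $\mathcal T$. Both schedules have their peaks in $S$, so $G$ is within $2\delta$ of $\max_{t\in S}y_t-\max_{t\in S}x_t$. Using (4) and letting $\delta\to0$ gives

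$$
0=\sum_{|S|=k}\Big(\max_{t\in S}y_t-\max_{t\in S}x_t\Big)
=\sum_{j=1}^{T-k+1}\binom{T-j}{k-1}\big(y_{[j]}-x_{[j]}\big),
$$

where the subscript $[j]$ denotes the $j$-th largest entry. Taking $k=T,T-1,\dots,1$ in turn shows that $y_{[j]}=x_{[j]}$ for all $j$. So $\mathbf u$ also attains the minimum in (1), and $\mathbf u=\mathbf u^\star$.

*Bounded support.* Suppose $|\epsilon_t|\le r$ almost surely. Take

$$
\widehat{\mathbf d}=(2r+1,0,0),\qquad \underline b=b_1=\underline b_4=\overline b_4=0,\qquad \overline b=1.
$$

Every feasible schedule has $u_1\ge0$, and hence $M(\mathbf u)\ge d_1$. For each $s\in[0,1]$, the schedule $(0,s,-s)$ is feasible, and its last two loads are almost surely at most $r+1\le d_1$. Its peak is therefore $d_1$, so all these schedules solve (SP). □

## IV. Algorithm

When (D) has several solutions, [1] starts from any one of them and improves it by random two-period modifications. Theorem 2 identifies an exactly optimal choice. Fix $b_1$ and $b_{T+1}=\underline b_{T+1}$, solve

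$$
\min_{b_2,\dots,b_T\in[\underline b,\overline b]}\ \sum_{t\in\mathcal T}(\widehat d_t+b_{t+1}-b_t)^2,
$$

and apply $u_t=b_{t+1}-b_t$. This is problem (1), a convex quadratic program with box constraints, which can also be solved by the taut string construction of [5]. It requires no knowledge of $F$.

## V. Conclusion

In the model of [1], weak certainty equivalence follows from a single comparison of the least-squares schedule with an arbitrary policy. The comparison works because the storage level between two periods is chosen before either period's error is seen, so the two errors can be swapped. The same schedule is optimal for every i.i.d. error distribution with zero mean and a density, and it is the only solution of (SP) when that distribution has unbounded support.

## References

[1] J. Yu, J. Qin, and R. Rajagopal, "On certainty equivalence of demand charge reduction using storage," in *Proc. of American Control Conference (ACC)*, 2017.

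[2] J. Jin and Y. Xu, "Optimal storage operation under demand charge," *IEEE Transactions on Power Systems*, vol. 32, no. 1, 2017.

[3] M. Jones and M. M. Peet, "Solving dynamic programming with supremum terms in the objective and application to optimal battery scheduling for electricity consumers subject to demand charges," in *Proc. of IEEE Conference on Decision and Control (CDC)*, 2017.

[4] R. Yang, G. Shen, A. S. Alahmed, and C. Fan, "Joint scheduling of DER under demand charges: Structure and approximation," arXiv:2506.21510, 2025.

[5] A. F. Veinott, Jr., "Least $d$-majorized network flows with inventory and statistical applications," *Management Science*, vol. 17, no. 9, pp. 547–567, 1971.

[6] M. H. H. Schoot Uiterkamp, "A characterization of simultaneous optimization, majorization, and (bi)submodular polyhedra," arXiv:2201.06596, 2022.

[7] J. Cruise, L. Flatley, R. Gibbens, and S. Zachary, "Optimal control of storage incorporating market impact and with energy applications," arXiv:1406.3653, 2014.

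[8] C. F. Manski, "Maximum score estimation of the stochastic utility model of choice," *Journal of Econometrics*, vol. 3, no. 3, pp. 205–228, 1975.
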